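# Shuffled SVRG in Any Order: A Short Proof of Linear Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Malinovsky, Sailanbayev and Richtárik (2021) proved that SVRG with random reshuffling converges linearly on strongly convex sums of $n$ convex, $L$-smooth functions. Their bound is $\mathcal O(\kappa^{3/2}\log\frac1\varepsilon)$ epochs in general, and $\mathcal O(\kappa\log\frac1\varepsilon)$ epochs when $n$ is at least of the order of the condition number $\kappa$. We give a short, self-contained proof that uses no probability. First, we show that for stepsizes $\gamma\le 1/(\sqrt2Ln)$, no two steps of an epoch form an obtuse angle. Second, we deduce that an epoch satisfies the textbook inequality for one gradient step with stepsize $\gamma n$. Both convergence bounds follow, with their original constants and on their full stepsize ranges. The argument applies to every sequence of permutations and needs no condition on $n$.

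## 1 Introduction

Training a model by empirical risk minimization leads to the finite sum problem

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where $f_i$ is the loss on the $i$-th data point. We study a method for (1) that combines two common modifications of stochastic gradient descent.

**Variance reduction and shuffling.** SVRG (Johnson & Zhang, 2013) corrects each sampled gradient using a full gradient computed at a control vector. Shuffling methods visit each data point exactly once per epoch. Shamir (2016) analyzed SVRG without replacement for least squares. Ying et al. (2020) proved an $\mathcal O(\kappa^2\log\frac1\varepsilon)$ epoch bound for related reshuffled methods. Shuffled SVRG on general finite sums was analyzed by Malinovsky et al. (2021), henceforth MSR. Their main result is the linear rate stated in their Theorems 1 and 2, for two stepsize regimes. A recent survey (Emmanouilidis, 2027) reports the same bounds for this method.

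**The existing proof.** The only earlier proof of this result that we know is the original one. It rests on the analysis of plain reshuffling by Mishchenko et al. (2020), and in full it has six parts:

1. a variance formula for sampling without replacement;
2. a bound on the expected *forward deviation* $\sum_i\|x_{t+1}-x_t^i\|^2$ of the inner iterates, in terms of Bregman divergences and the gradient variance at the optimum;
3. an epoch recursion in which these divergences are absorbed;
4. a reformulation of (1) by linear perturbations, renewed in every epoch;
5. a bound on the variance of the reformulated problem;
6. a polynomial inequality in the stepsize, checked separately in each regime.

MSR import the first three parts through Lemma 3 of Mishchenko et al.

**Other related work.** The complexity $\mathcal O(\kappa\log\frac1\varepsilon)$ without a condition on $n$ is known for other shuffled methods. These include Prox-DFinito (Huang et al., 2021), an SVRG variant without full gradients, with $\gamma\le1/(20Ln)$ (Medyakov et al., 2025), and a reweighted SARAH (Nguyen et al., 2025). The last two analyses bound function values through the Polyak–Łojasiewicz inequality. Converting such a bound into one on distances costs a factor $\kappa$, so that route does not give the inequality stated by MSR.

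## 2 Contributions

We replace the estimate of the forward deviation by a geometric fact: *no inner iterate is farther from the end of the epoch than the starting point is* (Lemma 1). The deviation then cancels against a term that is already present when the squared distance is expanded. Parts 1, 2, 4, 5 and 6 above disappear, and part 3 becomes the usual calculation for gradient descent.

⋄ **Strongly convex case.** Theorem 1 contains Theorems 1 and 2 of MSR, and also their Theorem 5 on the cyclic order. Table 1 compares the statements.

⋄ **Convex case.** The same calculation gives Theorems 4 and 6 of MSR with smaller constants, and extends them to the last iterate (Theorem 2).

⋄ **What is borrowed.** Comparing each loss at the *end* of the epoch, which produces the forward deviation, follows Mishchenko et al. (2020). Bounding the drift of corrected gradient steps by nonexpansiveness follows Mitra et al. (2021, Lemma 9), who did this in federated learning. It is known in computational geometry that a path whose steps stay within $45^\circ$ of one direction has increasing chords (see Dehkordi et al., 2015, for the plane). The gradient descent calculation is classical (see Beck & Teboulle, 2009). Our contribution is to observe that an SVRG epoch is such a path, and that this suffices for the theorem.

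MSR also give separate results on larger stepsizes when every $f_i$ is strongly convex (their Theorem 3), and on a different algorithm, RR-VR (their Theorems 7 and 8). We do not treat those.

**Table 1.** Bounds on $\|x_T-x_*\|^2$ for convex $f_i$ and $\mu$-strongly convex $f$. The first two rows hold in expectation, and the last two hold on every run.

| Result | Order | Largest $\gamma$ | Condition on $n$ | Factor per epoch |
|---|---|---|---|---|
| MSR, Thm. 1 | RR, SO | $\frac1{2\sqrt2Ln\sqrt\kappa}$ | none | $1-\frac{\gamma n\mu}2$ |
| MSR, Thm. 2 | RR, SO | $\frac1{\sqrt2Ln}$ | $n\ge\frac{2\kappa}{1-1/(\sqrt2\kappa)}$ | $1-\frac{\gamma n\mu}2$ |
| MSR, Thm. 5 | cyclic | $\frac1{4Ln\sqrt\kappa}$ | none | $1-\frac{\gamma n\mu}2$ |
| **Theorem 1** | any | $\frac1{\sqrt2Ln}$ | none | $\frac1{1+\gamma n\mu}\le1-\frac{\gamma n\mu}2$ |

## 3 Description of Algorithms

We analyze one scheme in which the choice of permutations is left open.

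> **Algorithm 1: Shuffled SVRG**
>
> **Input:** stepsize $\gamma>0$, point $x_0\in\mathbb R^d$, number of epochs $T$.
>
> For $t=0,\dots,T-1$:
>
> 1. Choose a permutation $(\pi_0,\dots,\pi_{n-1})$ of $\{1,\dots,n\}$ and set $x_t^0=x_t$.
> 2. For $i=0,\dots,n-1$, set
> $$x_t^{i+1}=x_t^i-\gamma\big(\nabla f_{\pi_i}(x_t^i)-\nabla f_{\pi_i}(x_t)+\nabla f(x_t)\big).$$
> 3. Set $x_{t+1}=x_t^n$.

Drawing a new uniform permutation in each epoch gives RR-SVRG (random reshuffling). Drawing one and keeping it gives SO-SVRG (shuffle once). A fixed deterministic permutation gives Cyclic SVRG. These are Algorithms 1–3 of MSR, in which the control vector $y_t$ always equals $x_t$.

## 4 Assumptions and Notation

A differentiable function $\phi:\mathbb R^d\to\mathbb R$ is called $L$-smooth when

$$\phi(v)\le\phi(u)+\langle\nabla\phi(u),v-u\rangle+\tfrac L2\|v-u\|^2\quad\text{for all }u,v,$$

and $\mu$-strongly convex when

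$$\phi(v)\ge\phi(u)+\langle\nabla\phi(u),v-u\rangle+\tfrac\mu2\|v-u\|^2\quad\text{for all }u,v.$$

Convexity is the case $\mu=0$. Our hypotheses are those of MSR.

**Assumption 1.** Every $f_i$ is convex and $L$-smooth, and $f$ has a minimizer $x_*$.

If $f$ is also $\mu$-strongly convex with $\mu>0$, then $\mu\le L$, and we write $\kappa=L/\mu$.

## 5 Controlling an Epoch via Angles

Each step of epoch $t$ uses the direction $\nabla f(x_t)$ plus an error. The inner iterates stay within $\gamma n\|\nabla f(x_t)\|$ of $x_t$, so the error has norm at most $\gamma Ln\|\nabla f(x_t)\|$. When $\gamma Ln\le1/\sqrt2=\sin45^\circ$, every step therefore lies within $45^\circ$ of $-\nabla f(x_t)$, and any two steps are at most $90^\circ$ apart. This gives the key lemma.

**Lemma 1.** *Let Assumption 1 hold and let $\gamma\le\frac1{\sqrt2Ln}$. In every epoch of Algorithm 1,*

$$\|x_{t+1}-x_t^i\|\le\|x_{t+1}-x_t\|,\qquad i=0,\dots,n-1.$$

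As a result, evaluating the gradients at the inner iterates incurs the same smoothness bound as evaluating them all at $x_t$. We obtain the standard inequality for a gradient step with stepsize $\gamma n$.

**Lemma 2.** *Under the hypotheses of Lemma 1, for every $z\in\mathbb R^d$,*

$$2\gamma n\big(f(x_{t+1})-f(z)\big)\le\|x_t-z\|^2-\|x_{t+1}-z\|^2.\tag{2}$$

## 6 Convergence Analysis

Both theorems below are direct consequences of (2). All proofs are in the appendix.

### 6.1 Strongly Convex Objectives

**Theorem 1.** *Let Assumption 1 hold, let $f$ be $\mu$-strongly convex, and let $\gamma\le\frac1{\sqrt2Ln}$. For every sequence of permutations, the iterates of Algorithm 1 satisfy*

$$\|x_T-x_*\|^2\le\frac{\|x_0-x_*\|^2}{(1+\gamma n\mu)^T}\le\Big(1-\frac{\gamma n\mu}2\Big)^T\|x_0-x_*\|^2.$$

*In particular, the same bounds hold for $\mathbb E\|x_T-x_*\|^2$ under RR-SVRG and SO-SVRG.*

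Every stepsize in Table 1 is at most $1/(\sqrt2Ln)$, so Theorems 1, 2 and 5 of MSR are special cases.

**Corollary 1.** *In the setting of Theorem 1, take $\gamma=\frac1{\sqrt2Ln}$ and $0<\varepsilon<1$. Then $\|x_T-x_*\|^2\le\varepsilon\|x_0-x_*\|^2$ whenever*

$$T\ge2\sqrt2\,\kappa\log\tfrac1\varepsilon.$$

Working with a fixed run also avoids a difficulty with SO-SVRG. The original proof averages over a uniform permutation conditionally on $x_t$. When the permutation is drawn only once, $x_t$ already depends on it for $t\ge1$. Our argument involves no conditioning.

### 6.2 Convex Objectives

**Theorem 2.** *Let Assumption 1 hold, let $\gamma\le\frac1{\sqrt2Ln}$, and put $\hat x_T=\frac1T\sum_{t=1}^Tx_t$ for $T\ge1$. For every sequence of permutations, the iterates of Algorithm 1 satisfy*

$$\max\{f(x_T),f(\hat x_T)\}-f(x_*)\le\frac{\|x_0-x_*\|^2}{2\gamma nT}.$$

Theorems 4 and 6 of MSR bound the error at $\hat x_T$ by three and four times this quantity, respectively.

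**Corollary 2.** *In the setting of Theorem 2, take $\gamma=\frac1{\sqrt2Ln}$ and $\varepsilon>0$. Then $f(x_T)-f(x_*)\le\varepsilon$ whenever*

$$T\ge\frac{L\|x_0-x_*\|^2}{\sqrt2\,\varepsilon}.$$

## 7 Conclusion

For stepsizes up to $1/(\sqrt2Ln)$, the steps of a shuffled SVRG epoch lie in a right-angled cone, and so the analysis of gradient descent applies to the epoch as a whole. Neither randomness nor a large data set is needed for the $\mathcal O(\kappa\log\frac1\varepsilon)$ rate. Because the argument treats all orders alike, it does not measure what random orders may gain at larger stepsizes.

# Appendix

## A Basic Facts

Beyond the definitions, we use one textbook fact. We include its standard proof.

**Proposition 1.** *Let $\phi$ be convex and $L$-smooth, let $0\le\gamma\le2/L$, and put $e=\nabla\phi(u)-\nabla\phi(v)$. Then*

$$\|e\|\le L\|u-v\|\qquad\text{and}\qquad\|u-v-\gamma e\|\le\|u-v\|.$$

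*Proof.* Bound $\phi(u-e/L)$ from below by convexity at $v$, and from above by smoothness at $u$. This gives

$$\phi(u)-\phi(v)-\langle\nabla\phi(v),u-v\rangle\ge\tfrac1{2L}\|e\|^2.$$

Adding the same inequality with $u$ and $v$ exchanged yields $\langle e,u-v\rangle\ge\|e\|^2/L$. The first claim follows by Cauchy–Schwarz, and the second by expanding the square. ∎

## B Proof of Lemma 1

Fix an epoch and write

$$x=x_t,\quad x^i=x_t^i,\quad x^+=x_{t+1},\quad g=\nabla f(x),\quad e_i=\nabla f_{\pi_i}(x^i)-\nabla f_{\pi_i}(x).$$

The update is $x^{i+1}=x^i-\gamma(g+e_i)$. By Proposition 1,

$$\|x^{i+1}-x\|\le\|x^i-x-\gamma e_i\|+\gamma\|g\|\le\|x^i-x\|+\gamma\|g\|.$$

Since $x^0=x$, it follows that for $0\le i<n$,

$$\|e_i\|\le L\|x^i-x\|\le\gamma Ln\|g\|\le\|g\|/\sqrt2.$$

Hence any two steps have a nonnegative inner product:

$$2\langle g+e_j,\,g+e_k\rangle=\|g+e_j+e_k\|^2+\big(\|g\|^2-\|e_j\|^2-\|e_k\|^2\big)\ge0.$$

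The vectors $x^+-x^i$ and $x^i-x$ are both sums of steps, so their inner product is also nonnegative. Therefore

$$\|x^+-x\|^2=\|x^+-x^i\|^2+2\langle x^+-x^i,\,x^i-x\rangle+\|x^i-x\|^2\ge\|x^+-x^i\|^2.\qquad∎$$

## C Proof of Lemma 2

We keep the notation of Appendix B. Since $\pi$ is a permutation, $\sum_i\nabla f_{\pi_i}(x)=ng$. The corrections thus cancel over the epoch, and

$$x-x^+=\gamma\sum_{i=0}^{n-1}\nabla f_{\pi_i}(x^i).\tag{3}$$

Bound $f_{\pi_i}(x^+)$ from above by smoothness at $x^i$, and $f_{\pi_i}(z)$ from below by convexity at $x^i$. Subtracting gives

$$f_{\pi_i}(x^+)-f_{\pi_i}(z)\le\langle\nabla f_{\pi_i}(x^i),\,x^+-z\rangle+\tfrac L2\|x^+-x^i\|^2.$$

Multiply by $2\gamma$ and sum over $i$. By (3) and Lemma 1,

$$\begin{aligned}2\gamma n\big(f(x^+)-f(z)\big)&\le2\langle x-x^+,\,x^+-z\rangle+\gamma Ln\|x^+-x\|^2\\&=\|x-z\|^2-\|x^+-z\|^2-(1-\gamma Ln)\|x^+-x\|^2.\end{aligned}$$

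Since $\gamma Ln\le1$, this proves (2). ∎

## D Analysis of Algorithm 1

### D.1 Proof of Theorem 1 and Corollary 1

Strong convexity and $\nabla f(x_*)=0$ give $f(x_{t+1})-f(x_*)\ge\frac\mu2\|x_{t+1}-x_*\|^2$. Inequality (2) with $z=x_*$ then gives

$$(1+\gamma n\mu)\,\|x_{t+1}-x_*\|^2\le\|x_t-x_*\|^2.$$

Iterating proves the first bound. The second follows from $\frac1{1+s}\le1-\frac s2$, applied to $s=\gamma n\mu\in[0,1]$. The bounds hold on every run, so they also hold in expectation.

For $\gamma=1/(\sqrt2Ln)$ we have $(1-\gamma n\mu/2)^T\le\exp\big(-T/(2\sqrt2\kappa)\big)$, which proves the corollary. ∎

### D.2 Proof of Theorem 2 and Corollary 2

Summing (2) with $z=x_*$ over $t=0,\dots,T-1$ gives

$$\frac1T\sum_{t=1}^Tf(x_t)-f(x_*)\le\frac{\|x_0-x_*\|^2}{2\gamma nT}.$$

The average on the left is at least $f(\hat x_T)$ by convexity. It is also at least $f(x_T)$, because (2) with $z=x_t$ shows that $f(x_{t+1})\le f(x_t)$. This proves the theorem, and substituting $\gamma=1/(\sqrt2Ln)$ proves the corollary. ∎
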